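# Subset selection for a moving matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X(t)\in\mathbb R^{m\times n}$ be a piecewise smooth matrix of rank $n$, known in advance, whose range traces a curve of length $L$. We show that there are selections of $k\ge n$ rows which satisfy the bound of de Hoog and Mattheij, up to a constant factor, along the whole curve and which involve only $O(L^2)$ row exchanges. One selection suffices when $L$ is below a constant multiple of $\sqrt{k(k+1-n)/n}$. The constants do not depend on $m$, $n$ or $k$. The second result has the best possible order for all $n\le k<m$, and so has the first when $k=n$ and $\pi^2/4\le L^2\le\min(n,m-n)$. Both rest on an entropy inequality for determinantal measures.

## 1 Introduction

Let $X\in\mathbb R^{m\times n}$ have rank $n$, and let $n\le k<m$. De Hoog and Mattheij [3] showed, by maximizing $\det(A^TA)$, that there is a permutation matrix $P$ with

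$$PX=\begin{bmatrix}A\\B\end{bmatrix}=\begin{bmatrix}I\\H\end{bmatrix}A,\qquad A\in\mathbb R^{k\times n},\qquad \|H\|_F^2\le\frac{n(m-k)}{k+1-n},$$

where $H=BA^+$. Equivalently, $A$ has rank $n$ and

$$\|XA^+\|_F^2\le\beta_k:=\frac{n(m+1-n)}{k+1-n}.\tag{1}$$

They met this problem in the study of boundary value problems, where matrices vary with a parameter. We therefore ask how long a selection can last when $X=X(t)$, $0\le t\le1$, and how many rows must be exchanged if it does not last to the end.

The left side of (1) depends only on the range of $X$. The velocity of the range, and the length of its path in the usual metric of the Grassmann manifold, are

$$W=(I-XX^+)X'X^+,\qquad L=\int_0^1\|W(t)\|_F\,dt .$$

Later work on (1), such as [1] and the spectral norm bounds in [6], treats a fixed matrix. Park and Nakatsukasa [10] reuse selected indices for a parameter-dependent matrix. They observe that this often succeeds, and leave aside the question of when it must.

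A perturbation argument gives little. For orthonormal columns, (1) implies $\sigma_n(A)\ge\beta_k^{-1/2}$, which protects a selection over a length of order $\beta_k^{-1/2}$. A selection made from $X(0)$ alone can indeed fail this early. If $n=k=1$ and $X(0)=(1,\dots,1)^T$, the chosen entry can be sent to zero along a path of length $O(m^{-1/2})$.

The closest earlier result known to us is a theorem of Nehari [9] on linear differential systems. It implies that a curve of length less than $\pi/2$ on a unit sphere has a coordinate which never vanishes. The normalized vector of $n\times n$ minors of $X$ traces such a curve with length $L$. So some square submatrix stays nonsingular if $L<\pi/2$. Cutting a longer curve into pieces leads to about $2nL/\pi$ exchanges, and says nothing about (1).

We show that the factor $n$ can be removed and (1) retained up to a constant. For $k=n$ and $L\ge\pi/2$, the worst-case number of exchanges has order

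$$\min\{L^2,\ L\sqrt r\},\qquad r=\min(n,m-n).$$

For every $k$, the length over which one selection can be guaranteed has order $\sqrt{k(k+1-n)/n}$. Moreover, when $k+1-n$ is large compared with $1+L^2$, one selection satisfies (1) on the whole curve with a factor close to one. These are existence results. The selections depend on the whole curve, and we do not give an efficient method for finding them.

Section 2 contains the entropy inequality, the bounds and the examples which show their order to be correct. Section 3 treats least squares design, low rank approximation and Riccati equations.

## 2 The Main Results

Throughout, $X(t)$ is continuous, piecewise continuously differentiable and of rank $n$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|x|$ for the Euclidean norm of a vector. Since $W$ has rank at most $r$,

$$L_*:=\int_0^1\|W(t)\|_*\,dt\le\sqrt r\,L .$$

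For $S\subset\{1,\dots,m\}$, the rows of $X$ indexed by $S$ form the matrix $X_S$. Sets of equal size are at distance $|S\setminus S'|$, and are *adjacent* if this distance is one. A positive function $g$ on the sets of a given size is *$\lambda$-regular* if $g(S)\le e^\lambda g(S')$ whenever $S$ and $S'$ are adjacent.

Let $V\subset\mathbb R^m$ be a subspace of dimension $n$, with orthonormal basis $U$. By the Cauchy–Binet formula,

$$p_V(T)=\det(U_T)^2,\qquad |T|=n,$$

is a probability distribution. It is the determinantal measure of $V$, and we denote its expectation by $E_V$. We use the following theorem of Lyons [7, Theorem 6.2], in its coupling form.

> If $V_1\subset V$, there are random sets $T_1\subset T$ with laws $p_{V_1}$ and $p_V$.

The velocity of a curve $V(t)$ is the map $W:V\to V^\perp$ such that, for $x(t)\in V(t)$, the component of $x'$ orthogonal to $V$ is $Wx$. For a positive function $g$ on the $n$-sets, define $\Gamma=\Gamma(V,g):V\to V^\perp$ by requiring that

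$$\frac d{dt}\log E_Vg=2\operatorname{tr}(\Gamma^TW)$$

for all velocities $W$. Finally, let

$$\operatorname{Ent}(V,g)=E_V\Big[\frac g{E_Vg}\log\frac g{E_Vg}\Big].$$

**Lemma 1.** *Let $g$ be $\lambda$-regular. If $\dim(V\cap V')\ge n-1$, then $E_Vg\le e^\lambda E_{V'}g$. Furthermore, $\|\Gamma(V,g)\|_2\le\sinh(\lambda/2)$.*

*Proof.* Let $V_1\subset V\cap V'$ have dimension $n-1$. Couple samples of $p_V$ and $p_{V'}$ so that both contain the same sample of $p_{V_1}$. They are then equal or adjacent, which proves the first claim.

Now take unit vectors $u\in V$ and $w\in V^\perp$, and obtain $V(\theta)$ by rotating $u$ to $u\cos\theta+w\sin\theta$. The function $E_{V(\theta)}g$ is a quadratic form in $(\cos\theta,\sin\theta)$. It is therefore a multiple of $1+s\cos(2\theta-\theta_0)$ with $s\ge0$, and the first claim gives $s\le\tanh(\lambda/2)$. Hence

$$|w^T\Gamma u|=\frac{s|\sin\theta_0|}{1+s\cos\theta_0}\le\frac s{\sqrt{1-s^2}}\le\sinh(\lambda/2).\qquad\#$$

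Lemma 1 controls $E_Vg$ in terms of $L_*$. Comparisons of determinantal measures in the nuclear norm go back to Lyons and Thom [8]. No coupling argument can replace $L_*$ by $L$. For example, rotate $n$ lines in disjoint coordinate planes from the angle $\pi/4$ through $n^{-1/2}$. Then $L=1$, but every coupling of the two measures changes order $\sqrt n$ rows on average.

We need instead a bound for $\|\Gamma\|_F$. The next theorem is an analogue of the level-one inequality on the discrete cube (Talagrand [12]; see [4] for a proof by entropy). As in Pemantle and Peres [11], we condition on one coordinate at a time. The difficulty here is that conditioning changes the subspace and can magnify its velocity. We absorb this effect with a quartic term.

**Theorem 1.** *If $g$ is $\frac1{10}$-regular, then*

$$\|\Gamma(V,g)\|_F^2\le5\operatorname{Ent}(V,g).$$

*Proof.* Put $\lambda=1/10$ and $\eta=\sinh(\lambda/2)<0.051$. Define

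$$Q(\Gamma)=\|\Gamma^T\Gamma\|_F^2,\qquad\Phi(\Gamma)=\|\Gamma\|_F^2+Q(\Gamma).$$

We prove $\Phi(\Gamma)\le5\operatorname{Ent}$ by induction on $m$. If $n=0$ or $n=m$, both sides vanish. Otherwise, let $a_1$ be the squared length of the projection of $e_m$ on $V$, and let $a_0=1-a_1$. Both sides are continuous in $V$, so we may assume $0<a_1<1$.

*Conditioning on the last row.* Write

$$e_m=\sqrt{a_1}\,u+\sqrt{a_0}\,w,\qquad y=\sqrt{a_0}\,u-\sqrt{a_1}\,w,$$

with unit vectors $u\in V$ and $w\in V^\perp$. Then $y\perp e_m$ and $u=\sqrt{a_1}\,e_m+\sqrt{a_0}\,y$. In $e_m^\perp=\mathbb R^{m-1}$ consider the subspaces

$$V_1=V\cap e_m^\perp,\qquad V_0=V_1\oplus\operatorname{span}(y),\qquad Y=V^\perp\cap e_m^\perp .$$

Here $V_0$ is the projection of $V$ on $\mathbb R^{m-1}$, and $Y$ is its orthogonal complement there.

For sets not containing $m$, put $g_1(T)=g(T\cup\{m\})$ and $g_0(T)=g(T)$. Both functions are $\lambda$-regular. Computing minors in an orthonormal basis of $V$ which contains $u$ gives

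$$E_Vg=a_1E_{V_1}g_1+a_0E_{V_0}g_0 .\tag{2}$$

Set

$$r_j=\frac{E_{V_j}g_j}{E_Vg},\qquad\rho_j=a_jr_j,\qquad\alpha=\frac{\rho_1-a_1}{\sqrt{a_0a_1}}=\sqrt{a_0a_1}\,(r_1-r_0).$$

Then $\rho_0+\rho_1=1$, so $1$ lies between $r_0$ and $r_1$. Lemma 1, applied to $V_1\oplus\operatorname{span}(e_m)$ and $V_0$, shows that $r_1/r_0\in[e^{-\lambda},e^\lambda]$. Hence $r_0$, $r_1$ and $r_0r_1$ lie in this interval too.

The chain rule for entropy and Taylor's theorem now give

$$\operatorname{Ent}(V,g)-\sum_j\rho_j\operatorname{Ent}(V_j,g_j)=\sum_ja_j(r_j\log r_j-r_j+1)\ge\frac{\alpha^2}{2e^\lambda}.\tag{3}$$

*A recursion for $\Gamma$.* Let $V$ move with velocity

$$W=\begin{bmatrix}\omega&f_1^T\\f_0&F\end{bmatrix}:\ \operatorname{span}(u)\oplus V_1\to\operatorname{span}(w)\oplus Y .$$

Then $a_1'=2\sqrt{a_0a_1}\,\omega$. If $x(t)\in V_1(t)$, the last coordinate of $x'$ vanishes, so the component of $x'$ along $u$ is $-\sqrt{a_0/a_1}\,f_1^Tx$. Thus $V_1$ has velocity

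$$x\mapsto Fx-(f_1^Tx)\,y/\sqrt{a_1}.$$

Deleting the last coordinate preserves components in $Y$ and carries $u$ to $\sqrt{a_0}\,y$. Thus the velocity of $V_0$ equals $F$ on $V_1$ and sends $y$ to $f_0/\sqrt{a_0}$.

Partition $\Gamma_j=\Gamma(V_j,g_j)$ as

$$\Gamma_1=\begin{bmatrix}x_1^T\\D_1\end{bmatrix},\qquad\Gamma_0=\begin{bmatrix}x_0&D_0\end{bmatrix},$$

where the first row of $\Gamma_1$ refers to $-y$ and the first column of $\Gamma_0$ to $y$. Differentiating (2), we obtain

$$\Gamma=\begin{bmatrix}\alpha&b^T\\c&D\end{bmatrix},\quad b=\sqrt{\rho_1r_1}\,x_1,\quad c=\sqrt{\rho_0r_0}\,x_0,\quad D=\rho_1D_1+\rho_0D_0 .$$

By Lemma 1, the matrices $\Gamma,\Gamma_0,\Gamma_1$ and all their blocks have spectral norm at most $\eta$.

*The quadratic term.* Put

$$\tau=\sqrt{\rho_0\rho_1},\qquad\xi_j=\tau|x_j|^2,\qquad\Delta=\tau\|D_1-D_0\|_F .$$

Note that

$$\rho_j|r_j-1|=|\alpha|\tau\sqrt{r_j/r_{1-j}}\le1.06\,|\alpha|\tau .\tag{4}$$

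Since $\|D\|_F^2=\sum_j\rho_j\|D_j\|_F^2-\Delta^2$, it follows that

$$\|\Gamma\|_F^2-\sum_j\rho_j\|\Gamma_j\|_F^2\le\alpha^2-\Delta^2+1.06\,|\alpha|(\xi_0+\xi_1).\tag{5}$$

*The quartic term.* Direct expansion gives

$$\begin{aligned}
Q(\Gamma)&=Q(D)+|b|^4+|c|^4+2|Db|^2+2|D^Tc|^2\\
&\qquad+4\alpha\,c^TDb+\alpha^2(\alpha^2+2|b|^2+2|c|^2),\\
Q(\Gamma_1)&=Q(D_1)+|x_1|^4+2|D_1x_1|^2,\\
Q(\Gamma_0)&=Q(D_0)+|x_0|^4+2|D_0^Tx_0|^2 .
\end{aligned}$$

As $Q$ is the fourth power of a norm, $Q(D)\le\sum_j\rho_jQ(D_j)$. Next, $\rho_1-a_1=\rho_0(1/r_0-1)\le(e^\lambda-1)\rho_0$, and so

$$\rho_1r_1^2-1=-\rho_0+r_1(r_1+1)(\rho_1-a_1)\le-\rho_0\big(1-e^\lambda(e^{2\lambda}-1)\big)\le-\tfrac34\rho_0 .$$

This yields the gain on which the induction depends:

$$|b|^4-\rho_1|x_1|^4\le-\tfrac34\xi_1^2 .$$

From $D-D_1=\rho_0(D_0-D_1)$ and (4),

$$\begin{aligned}
|Db|^2-\rho_1|D_1x_1|^2&=\rho_1\big(|Dx_1|^2-|D_1x_1|^2\big)+\rho_1(r_1-1)|Dx_1|^2\\
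&\le2\eta\Delta\xi_1+1.06\,\eta^2|\alpha|\xi_1 .
\end{aligned}$$

The same two estimates hold for $c$ and $x_0$, with the indices interchanged and the matrices transposed. The remaining terms satisfy

$$4\alpha\,c^TDb\le4\eta|\alpha|\tau\sqrt{r_0r_1}\,|x_0||x_1|\le2.12\,\eta|\alpha|(\xi_0+\xi_1)$$

and

$$\alpha^2(\alpha^2+2|b|^2+2|c|^2)\le4\eta^2\alpha^2 .$$

*Conclusion.* Add these estimates to (5). Since $1.06+2.12\eta+2.12\eta^2<1.2$,

$$\Phi(\Gamma)-\sum_j\rho_j\Phi(\Gamma_j)\le(1+4\eta^2)\alpha^2-\Delta^2+\sum_j\Big(1.2|\alpha|\xi_j+4\eta\Delta\xi_j-\tfrac34\xi_j^2\Big).$$

Now

$$1.2|\alpha|\xi_j\le\tfrac12\alpha^2+0.72\,\xi_j^2,\qquad4\eta\Delta\xi_j\le\tfrac12\Delta^2+0.03\,\xi_j^2 .$$

The right side is therefore at most $2.02\,\alpha^2\le5\alpha^2/(2e^\lambda)$. Together with (3) and the inductive hypothesis, this completes the proof. #

Some regularity of $g$ is necessary. If $V$ is spanned by $(\cos\theta,\sin\theta)^T$ and $g$ tends to the indicator of $\{2\}$, then $\|\Gamma\|_F^2\to\cot^2\theta$, whereas $\operatorname{Ent}\to-\log\sin^2\theta$.

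**Corollary 1.** *Let $h\le1$ be $\frac1{10}$-regular, let $V(t)$ be the range of $X(t)$, and put $K(t)=-\log E_{V(t)}h$. Then, for $s<t$,*

$$\sqrt{K(t)}\le\sqrt{K(s)}+\sqrt5\int_s^t\|W\|_F,\qquad K(t)\le K(s)+\frac19\int_s^t\|W\|_* .$$

*Proof.* Since $h\le1$, we have $\operatorname{Ent}(V,h)\le K$. Theorem 1 gives $|K'|\le2\sqrt{5K}\,\|W\|_F$. Lemma 1 gives $|K'|\le2\sinh(1/20)\|W\|_*$. Now integrate. #

We return to row selection. A *schedule* is a partition $0=t_0<\dots<t_J=1$ together with $k$-sets $S_1,\dots,S_J$. It selects $A(t)=X(t)_{S_j}$ on $[t_{j-1},t_j]$, and it makes $\sum_j|S_{j+1}\setminus S_j|$ exchanges.

**Theorem 2.** *Let $0<\varepsilon\le4$. There is a schedule for which $A(t)$ has rank $n$ and*

$$\|X(t)A(t)^+\|_F^2\le(1+\varepsilon)\beta_k,\qquad0\le t\le1,$$

*and whose number of exchanges $\mu$ satisfies*

$$\mu\le\varepsilon^{-1}\min\{(1+19L)^2,\ 1+8L_*\}.$$

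*Proof.* Since $\mu$ is an integer, it is enough to prove its bound with $\varepsilon$ replaced by an arbitrary $\delta\in(0,\varepsilon)$. Put $\lambda=\delta/66$, so that $e^\lambda-1\le1.04\lambda$.

*Two distributions on $k$-sets.* Draw $T$ from $p_{V(t)}$. Let $v_S(t)$ be the law of a uniformly chosen $k$-set containing $T$. This is volume sampling [1]. Let $\tilde v_S(t)$ be the law obtained when a uniformly chosen element is first removed from $T$.

If $|R|=n-1$, then $\sum_{j\notin R}\det(U_{R\cup\{j\}})^2=\det(U_RU_R^T)$, because $U^TU=I$. The Cauchy–Binet formula therefore gives

$$v_S=\frac{\det(U_S^TU_S)}{\binom{m-n}{k-n}},\qquad\tilde v_S=\frac{\operatorname{tr}\operatorname{adj}(U_S^TU_S)}{n\binom{m-n+1}{k-n+1}} .$$

When $v_S>0$, it follows that

$$\|XX_S^+\|_F^2=\operatorname{tr}(U_S^TU_S)^{-1}=\beta_k\,\tilde v_S/v_S .$$

Call $S$ *admissible* at $t$ if

$$\psi_S(t):=(1+\delta)v_S(t)-\tilde v_S(t)>0 .$$

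Admissible sets exist, since $\sum_S\psi_S=\delta$. They give rank $n$ and $\|XX_S^+\|_F^2<(1+\delta)\beta_k$.

The function $\|XX_S^+\|_F^{-2}$, taken as zero where $X_S$ loses rank, is continuous in $t$. So we can fix a partition fine enough that every set admissible at $t_j$ satisfies the bound of the theorem throughout $[t_{j-1},t_j]$.

*Counting exchanges.* As for the work function of a task system [2], put $N_0=0$ and

$$N_j(S)=\min\{N_{j-1}(S')+|S\setminus S'|:\ S'\text{ admissible at }t_j\}.$$

Then $\mu=\min_SN_J(S)$ is the least number of exchanges in a schedule whose $j$th set is admissible at $t_j$ for every $j$. Each $N_j$ changes by at most one between adjacent sets. Consequently $N_j\ge N_{j-1}$, with equality on the sets admissible at $t_j$.

Let $g_j=e^{-\lambda N_j}$. This function is $\lambda$-regular, and it is smaller than $g_{j-1}$ only where $\psi_S(t_j)\le0$. Hence

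$$\sum_S\psi_S(t_j)g_j(S)\ge\sum_S\psi_S(t_j)g_{j-1}(S).\tag{6}$$

*Reduction to a determinantal measure.* Fix $j$ and write $g=g_j$. For $|R|\le n$, let $\bar g(R)$ be the mean of $g$ over the $k$-sets containing $R$. For $|T|=n$, put

$$\tilde g(T)=\frac1n\sum_{i\in T}\bar g(T\setminus\{i\}),\qquad h_j(T)=\frac{(1+\delta)\bar g(T)-\tilde g(T)}\gamma,$$

where $\gamma=1+\delta-e^{-\lambda}$. The function $h_j$ does not depend on $t$, and

$$\sum_S\psi_S(t)g_j(S)=\gamma\,E_{V(t)}h_j .\tag{7}$$

If $T$ and $T'$ are adjacent, the transposition which interchanges them moves every $k$-set by a distance of at most one. Hence $\bar g$ and $\tilde g$ are $\lambda$-regular on the $n$-sets. Also, $\bar g(T\setminus\{i\})$ is a mean of values of $\bar g$ at $T$ and at sets adjacent to $T$. Thus $e^{-\lambda}\bar g\le\tilde g\le e^\lambda\bar g$, and so

$$64\lambda\,\bar g\le(1+\delta-e^\lambda)\bar g\le\gamma h_j\le\gamma\bar g .$$

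For adjacent $T$ and $T'$ we then have

$$\gamma\big(h_j(T)-h_j(T')\big)\le(2+\delta)(e^\lambda-1)\bar g(T')\le6.24\lambda\,\bar g(T')\le\tfrac1{10}\gamma h_j(T').$$

So $h_j$ is $\frac1{10}$-regular, and $0<h_j\le\max_Sg_j(S)\le1$.

*Conclusion.* Put $K_j(t)=-\log E_{V(t)}h_j$. By (6) and (7), $K_j(t_j)\le K_{j-1}(t_j)$. At the two ends,

$$K_0(0)=\log(\gamma/\delta)\le\lambda/\delta=\tfrac1{66},\qquad K_J(1)\ge\lambda\mu .$$

Applying Corollary 1 to $K_{j-1}$ on $[t_{j-1},t_j]$ for each $j$, we find

$$\lambda\mu\le\min\Big\{\big(66^{-1/2}+\sqrt5\,L\big)^2,\ \tfrac1{66}+\tfrac19L_*\Big\}.$$

Multiplication by $66$ gives the result, since $\sqrt{330}<19$ and $66/9<8$. #

Take $\varepsilon=4$. If $\mu\ge1$, then $19L\ge1$ and $L_*\ge3/8$, so the additive constants can be absorbed.

**Corollary 2.** *There is a schedule with $\operatorname{rank}A(t)=n$ and $\|X(t)A(t)^+\|_F^2\le5\beta_k$ for all $t$, and with*

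$$\mu\le\min\{361L^2,\ \tfrac83L_*\}\le\min\{361L^2,\ \tfrac83L\sqrt r\}.$$

If rows which would have been exchanged are kept instead, a schedule becomes a single selection.

**Theorem 3.** *In each of the following cases there is one permutation $P$ for which, at every $t\in[0,1]$, the matrix $A(t)\in\mathbb R^{k\times n}$ has rank $n$ and*

$$\|X(t)A(t)^+\|_F^2\le\kappa\beta_k,\qquad\sigma_i(A(t))\ge\frac{\sigma_i(X(t))}{\sqrt{\kappa\beta_k}},\quad i=1,\dots,n.$$

*(a) $L\le\frac1{40}\sqrt{k(k+1-n)/n}$, with $\kappa=10$.*

*(b) $\varepsilon:=(1+19L)/\sqrt{k+1-n}<1$, with $\kappa=(1+\varepsilon)/(1-\varepsilon)$.*

*Proof.* A schedule of $(k-j)$-sets with at most $j$ exchanges uses at most $k$ rows. Choose a $k$-set containing them all. Adding rows cannot increase $\operatorname{tr}(U_S^TU_S)^{-1}$, so this set satisfies the bound of the schedule at all times. Put $d=k-n$.

For (a), take $j=\lfloor d/2\rfloor$, so that $\beta_{k-j}\le2\beta_k$, and apply Corollary 2 with $k-j$ rows. If $d<n$, then $k<2n$ and

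$$\mu\le361L^2\le\tfrac{722}{1600}(d+1).$$

If $d\ge n$, then $k<2(d+1)$ and

$$\mu\le\tfrac83L\sqrt n\le\tfrac{\sqrt2}{15}(d+1).$$

In both cases $\mu<(d+1)/2$, that is, $\mu\le j$.

For (b), take $j=\lfloor\varepsilon(d+1)\rfloor\le d$, so that $\beta_{k-j}\le\beta_k/(1-\varepsilon)$. Theorem 2, applied with $k-j$ rows, gives $\mu\le(1+19L)^2/\varepsilon=\varepsilon(d+1)$. Again $\mu\le j$.

The bounds for the singular values follow from $X=(XA^+)A$. #

Only the constants in Theorem 3(a), and in Corollary 2 for $k=n$, can be improved. This remains so if all that is asked of $A(t)$ is full rank.

**Theorem 4.** *(a) For all $n\le k<m$ there is a curve $X(t)$ with*

$$L\le\frac\pi2\sqrt{\frac{k(k+1-n)}n}$$

*on which every selection of $k$ rows loses rank at some time.*

*(b) Let $k=n$ and $L_0\ge\pi/2$. There is a curve with $L\le L_0$ on which every schedule of nonsingular submatrices makes at least $\frac15\min\{L_0^2,L_0\sqrt r\}$ exchanges.*

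*Proof.* When the range of $X$ is spanned by $\{e_i:i\in T\}$, a selection has rank $n$ only if it contains $T$. We can replace $j$ elements of $T$ by $j$ elements outside $T$ through simultaneous quarter turns in $j$ coordinate planes. Such a move has length $\pi\sqrt j/2$.

For (a), bring in $k+1-n$ previously unused indices, at most $n$ at a time. This takes $q=\lceil(k+1-n)/n\rceil\le k/n$ moves. By the Cauchy–Schwarz inequality, their total length is at most $\frac\pi2\sqrt{q(k+1-n)}$. A selection which never loses rank would have to contain $k+1$ indices.

For (b), make $q$ successive moves in the same $j\le r$ planes. This forces $qj$ exchanges over a length $q\pi\sqrt j/2$. If $4L_0^2/\pi^2\le r$, take $q=1$ and $j=\lfloor4L_0^2/\pi^2\rfloor\ge2L_0^2/\pi^2$. Otherwise take $j=r$ and $q=\lfloor2L_0/(\pi\sqrt r)\rfloor$, so that $qj\ge L_0\sqrt r/\pi$. #

## 3 Some Applications

We begin with the design problem of [3]. Observations follow the model $f=X(t)x+z$, where the entries of $z$ are uncorrelated, with mean zero and variance $s^2$. Suppose that $k$ observation points must be chosen before the value of $t$ is known. Once $t$ is known, the signal is estimated by $X(t)A(t)^+f_S$. Its total mean square error is $s^2\|X(t)A(t)^+\|_F^2$, so Theorem 3(b) gives the following.

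**Lemma 2.** *Let $0<\varepsilon<1$ and $k+1-n\ge(1+19L)^2/\varepsilon^2$. There is one set $S$ of $k$ points such that, for every $t$ and $x$,*

$$\mathbb E\,|X(t)A(t)^+f_S-X(t)x|^2\le\frac{1+\varepsilon}{1-\varepsilon}\,s^2\beta_k .$$

The number of extra points needed to protect against the unknown parameter is thus independent of the number of regressors.

Next, let $M(t)\in\mathbb R^{m\times p}$ be continuously differentiable, with singular values satisfying $\sigma_n(t)>\sigma_{n+1}(t)$. As in [10], we want a fixed set of rows which represents $M(t)$ for all $t$.

**Lemma 3.** *Suppose that*

$$\int_0^1\frac{\|M'(t)\|_F}{\sigma_n(t)-\sigma_{n+1}(t)}\,dt\le\frac1{40}\sqrt{\frac{k(k+1-n)}n}.$$

*Then there is a $k$-set $S$ such that, for all $t$, the matrix $R=M_S$ satisfies*

$$\|M-MR^+R\|_2\le\sqrt{10\beta_k}\;\sigma_{n+1},\qquad\sigma_i(R)\ge\frac{\sigma_i}{\sqrt{10\beta_k}},\quad i=1,\dots,n.$$

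*Proof.* Let $U(t)$ be a continuously differentiable orthonormal basis of the dominant left singular subspace. At a fixed time, let $c_{ij}$ be the entries of $M'$ in the bases of singular vectors, with missing entries and singular values taken as zero. First order perturbation theory for $MM^T$ shows that the velocity has entries

$$\frac{\sigma_ic_{ji}+\sigma_jc_{ij}}{\sigma_i^2-\sigma_j^2},\qquad i\le n<j .$$

Their squares are at most $(c_{ji}^2+c_{ij}^2)/(\sigma_i-\sigma_j)^2$. Hence $\|W\|_F\le\|M'\|_F/(\sigma_n-\sigma_{n+1})$, and Theorem 3(a) gives a set $S$ with $\sigma_n(U_S)\ge(10\beta_k)^{-1/2}$ for all $t$.

The matrix $Z=UU_S^+I_S$ is a projection onto the range of $U$, and it is neither $0$ nor $I$. So $\|I-Z\|_2=\|Z\|_2\le\sqrt{10\beta_k}$. The rows of $ZM$ lie in the row space of $R$, and therefore

$$\|M-MR^+R\|_2\le\|(I-Z)(I-UU^T)M\|_2\le\sqrt{10\beta_k}\;\sigma_{n+1}.$$

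Finally, $RR^T\succeq U_S(U^TMM^TU)U_S^T$, which gives $\sigma_i(R)\ge\sigma_n(U_S)\,\sigma_i$. #

Our last application returns to boundary value problems. Let the columns of $X(t)$ be $n$ independent solutions of $x'=C(t)x$, where $C(t)\in\mathbb R^{m\times m}$ is continuous. For $k=n$, the matrix $H=BA^{-1}$ satisfies the Riccati equation

$$H'=C_{21}+C_{22}H-HC_{11}-HC_{12}H,$$

in which the $C_{ij}$ are the blocks of $PCP^T$. Its solution may blow up, and a standard remedy is to change $P$ during the integration [5]. Here $W=(I-XX^+)CXX^+$, so $\|W\|_F\le\|C\|_F$, and Corollary 2 bounds the changes that are needed.

**Lemma 4.** *There is a piecewise constant permutation $P(t)$ for which*

$$\|H(t)\|_F^2\le5n(m+1-n),\qquad0\le t\le1,$$

*and which makes at most*

$$361\Big(\int_0^1\|C(t)\|_F\,dt\Big)^2$$

*exchanges of a row of $A$ with a row of $B$.*
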